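# A threshold at p = 2 for Wasserstein distributionally robust problems with integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a worst-case expected linear cost over a Wasserstein ball of order one, with transport cost $\|\cdot\|_p$ and unrestricted support. For binary variables, Kim, Watel, Faye and Hervet showed that this model preserves polynomial solvability for every $p$. We study integer variables in $[0,M]$, with $M$ written in binary, and show that the answer then depends on $p$.

Fix a rational $p$, or $p=\infty$. Over the integer bases of a polymatroid, the robust problem is polynomial if $p=1$ or $p\ge2$. Here polynomial means that additive error $\eta$ is reached in time polynomial in the input size and $\log(1/\eta)$; the solution is exact for $p\in\{1,2,\infty\}$. If $1<p<2$, the problem is NP-hard, even with one sample, nonnegative costs and the single constraint $\sum_i x_i=M$.

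The algorithm rests on a proximity theorem with the same threshold. Suppose that the costs are nonnegative and that the constraint matrix is integer, with $n$ columns and subdeterminants at most $\Delta$. Then integer and continuous robust optima are within $3n^4\Delta^3$ of each other in every coordinate if $2\le p<\infty$, and within $5n^3\Delta^2M^{2/p-1}$ if $1<p\le 2$. The exponent $2/p-1$ is optimal.

**Keywords:** Wasserstein distributionally robust optimization, integer programming, proximity, resource allocation, computational complexity

## 1 Introduction

When the costs of an optimization problem are known only through samples, one can protect a decision against all distributions close to the empirical one. In data-driven Wasserstein distributionally robust optimization (WDRO), these are the distributions that can be reached by transporting the samples at average cost at most $\varepsilon$, measured in the norm $\|\cdot\|_p$. For linear costs and unrestricted support, the worst expected cost of a decision $x$ is $c\cdot x+\varepsilon\|x\|_q$, where $c$ is the sample mean and $1/p+1/q=1$ [4, 11].

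If $x$ is binary, the penalty is a concave function of $\sum_i x_i$. Kim, Watel, Faye and Hervet [11] replace it by its tangents and solve the robust problem with $n+1$ calls to a nominal algorithm, for every $p$. Their Remark 3 suggests a pseudo-polynomial extension to variables in $\{0,\dots,M\}$. We ask whether the dependence on $M$ is necessary.

**Example 1.** A carrier splits ten loads between two routes with mean unit costs 1 and 2. Take $p=2$ and $\varepsilon=2$.

| split | (10,0) | (8,2) | (7,3) | (6,4) | (5,5) |
|---|---|---|---|---|---|
| mean cost | 10 | 12 | 13 | 14 | 15 |
| robust cost | 30 | 28.49 | 28.23 | 28.42 | 29.14 |

The robust optimum is $(7,3)$. A tangent in $\sum_i x_i$ adds the same constant to both costs, so it always leads to $(10,0)$. The binary method therefore does not carry over as it stands. The tangents must be taken in $\sum_i x_i^q$. This gives separable convex subproblems, but the number of tangents is no longer polynomial in $n$ and $\log M$.

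Parametric treatments of such penalties go back at least to [9]. In [10], the binary model of [11] is extended to the conditional value at risk and to restricted supports. In [6], the theorem of Bertsimas and Sim [1] on budgeted uncertainty is extended to integer variables. When $c=0$, our objective becomes separable after taking its $q$-th power, as used in [7]. The linear term prevents this.

The usual way to remove a dependence on $M$ is a proximity theorem. Such theorems are known for linear [2], separable convex [8] and M-convex [15] objectives. Much less is known for other convex objectives; see [12] for a recent account. None of these three classes contains ours.

We show that, for nonnegative costs and $1<p<\infty$, a proximity bound independent of $M$ holds exactly when $p\ge2$. For $p<2$ we find the exact exponent of $M$. We then prove that, unless P = NP, robust resource allocation under polymatroid constraints is polynomial exactly when $p=1$ or $p\ge2$. The algorithm also covers totally unimodular constraints with nonnegative, polynomially bounded integer costs, for instance integer flows with arbitrary capacities.

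The threshold can be explained informally. A norm has no curvature along rays. A solution may therefore slide far along its ray to reach a place where rounding is cheaper, and gain an amount of order $1/M$. With nonnegative costs, however, shrinking an optimal solution by $L$ units forces some coordinate to grow. This costs about $L^2/M$ if that coordinate is large, and about $L^q/M^{q-1}$ if it is zero. Long slides are thus affordable only when $q>2$. In that case, finding the best one is a problem of simultaneous Diophantine approximation.

Section 2 defines the framework. Section 3 reformulates the objective and proves the proximity theorem. Section 4 describes the algorithm, and Section 5 proves the lower bounds.

## 2 Definition of the framework

### 2.1 The integer WDRO problem

Let $M\ge1$ be an integer and let $P\subset[0,M]^n$ be a polytope containing an integer point. Let $\widehat P_N$ be the empirical distribution of $N$ cost vectors with mean $c$. For $\varepsilon>0$, the ball $B_{p,\varepsilon}(\widehat P_N)$ consists of the distributions $Q$ on $\mathbb R^n$ that have a coupling $(\xi,\xi')$ with $\widehat P_N$ satisfying $\mathbb E\|\xi-\xi'\|_p\le\varepsilon$. The proof of [11, Theorem 3.1] does not use that $x$ is binary, and gives

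$$\sup_{Q\in B_{p,\varepsilon}(\widehat P_N)}\mathbb E_Q[\xi\cdot x]=F(x):=c\cdot x+\varepsilon\|x\|_q .$$

The problem $p$-WDRO is to minimize $F$ over $P\cap\mathbb Z^n$. Its *relaxation* is to minimize $F$ over $P$.

In complexity statements, $p$ is fixed and is rational or infinite, and all data are rational and written in binary. The values of $F$ involve sums of radicals. We therefore call the problem *polynomial* if, given $\eta\in(0,1)$, a solution within $\eta$ of the optimal value can be found in time polynomial in the input size and $\log(1/\eta)$.

### 2.2 Two families of feasible sets

**Definition 1.** $P$ is a *$\Delta$-polytope* if $P=\{x:Ax\le b\}$, where $A$ and $b$ are integer and every subdeterminant of $A$ has absolute value at most $\Delta$. It is *totally unimodular* if $\Delta=1$.

**Definition 2.** $P$ is a *base polytope* if
$$P=\{x: x(S)\le\rho(S)\text{ for all }S\subset[n],\ x([n])=\rho([n])\},$$
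where $x(S)=\sum_{i\in S}x_i$ and $\rho$ is an integer, nondecreasing, submodular function with $\rho(\emptyset)=0$, given by an oracle. In all bounds below, we set $\Delta=1$ for a base polytope.

The simplex $\{x\ge0:\sum_i x_i=M\}$ is a base polytope. On a base polytope, adding a constant to all costs changes $F$ by a constant, so we may always assume $c\ge0$ there.

We use the following classical facts. See [5, 16] for base polytopes and [8] for totally unimodular polytopes.

- **(F1)** Both classes consist of integral polytopes and are closed under nonempty intersection with an integer box. A separable convex function with polynomial-time computable rational values can be minimized over the integer points of such an intersection in polynomial time.
- **(F2)** An integer point $x$ of a base polytope minimizes a separable convex function over the integer points if and only if no feasible exchange $x-e_i+e_j$ improves it.
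- **(F3)** In a base polytope, call $S$ *tight* at $x$ if $x(S)=\rho(S)$. A union of tight sets is tight. If $x$ minimizes $w\cdot x$, then every set $\{j:w_j\le w_i\}$ is tight at $x$.

## 3 Reformulation and proximity

In this section, $1<p<\infty$, $c\ge0$, and $P$ is a $\Delta$-polytope or a base polytope. We write $\|\cdot\|$ for $\|\cdot\|_q$. For $x\ge0$ and $t>0$, set

$$f(x)=\frac1q\sum_i x_i^q,\qquad J(x)=(x_i^{q-1})_{i},\qquad G_t(x)=c\cdot x+\varepsilon t^{1-q}f(x).$$

Let $y(t)$ be the unique minimizer of $G_t$ over $P$. By Young's inequality,

$$\|x\|\le t^{1-q}f(x)+t/p,\quad\text{with equality if }t=\|x\|. \tag{1}$$

**Lemma 3.1.** *A nonzero optimal solution $x$ of $p$-WDRO minimizes $G_{\|x\|}$ over $P\cap\mathbb Z^n$. Moreover, $\|y(t)\|$ is nondecreasing in $t$.*

*Proof.* For $t=\|x\|$ and any feasible $z$, (1) gives $G_t(x)+\varepsilon t/p=F(x)\le F(z)\le G_t(z)+\varepsilon t/p$. For $t<t'$, adding $G_t(y(t))\le G_t(y(t'))$ and $G_{t'}(y(t'))\le G_{t'}(y(t))$ gives $f(y(t))\le f(y(t'))$. □

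For $a,b\ge0$, let

$$d(a,b)=\frac{a^q}q-\frac{b^q}q-b^{q-1}(a-b)=\int_b^a(\zeta^{q-1}-b^{q-1})\,d\zeta .$$

For nonnegative unit vectors $u,v$, let $\beta(u,v)=1-J(u)\cdot v=\sum_i d(v_i,u_i)$. The next lemma is an elementary form of the uniform convexity and smoothness of $\ell_q$.

**Lemma 3.2.** *If $q\le2$, then $\beta(u,v)\ge\frac{q-1}2\|u-v\|_2^2$. If $q\ge2$, then $\frac1q\|u-v\|^q\le\beta(u,v)\le\frac{q-1}2\|u-v\|_2^2$.*

*Proof.* On $(0,1]$, the derivative of $\zeta^{q-1}$ is at least $q-1$ if $q\le2$, and at most $q-1$ if $q\ge2$. For $q\ge2$ we also have $|\zeta^{q-1}-b^{q-1}|\ge|\zeta-b|^{q-1}$. Integrate and sum over the coordinates. □

We recall the decomposition of Cook, Gerards, Schrijver and Tardos [2]. For two points $x,y$ of a $\Delta$-polytope,

$$x-y=\sum_k\nu_kg_k, \tag{2}$$

with at most $n$ terms, $\nu_k>0$, $g_k\in\mathbb Z^n\setminus\{0\}$ and $\|g_k\|_\infty\le\Delta$. For each row $a$ of $A$ or of the identity matrix, $a\cdot g_k$ is zero or has the sign of $a\cdot(x-y)$. Indeed, these sign conditions define a pointed cone, to which one applies Cramer's rule and Carathéodory's theorem. Consequently, every point $y+\sum_k\nu'_kg_k$ with $0\le\nu_k'\le\nu_k$ belongs to $P$ and lies coordinatewise between $x$ and $y$.

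The next two lemmas are versions of known proximity results [2, 8, 15]. We prove them in the form that we need.

**Lemma 3.3.** *Let $y$ minimize $w\cdot y$ over $P$, and let $x\in P\cap\mathbb Z^n$. There is $z\in P\cap\mathbb Z^n$, coordinatewise between $x$ and $y$, with $w\cdot z\le w\cdot x$ and $\|z-y\|_\infty\le n\Delta$.*

*Proof.* For a $\Delta$-polytope, take $z=x-\sum_k\lfloor\nu_k\rfloor g_k$ in (2). Both $z$ and $y+x-z$ belong to $P$, and the optimality of $y$ gives $w\cdot(x-z)\ge0$.

For a base polytope, consider the integer points of $P$ between $x$ and $y$ with $w\cdot z\le w\cdot x$. Choose one that minimizes $\|z-y\|_1$, and suppose that $z_i\ge y_i+n$. Let $S=\{j:w_j\le w_i\}$, and let $U$ be the union of the sets that are tight at $z$ and avoid $i$. By (F3),

$$y(S)+z(U)=\rho(S)+\rho(U)\ge\rho(S\cup U)+\rho(S\cap U)\ge z(S\cup U)+y(S\cap U).$$

Thus $z(S\setminus U)\le y(S\setminus U)$. Since $i\in S\setminus U$, some $j\in S\setminus U$ has $z_j\le y_j-1$. No set tight at $z$ contains $j$ and avoids $i$, so $z-e_i+e_j\in P$. This point contradicts the choice of $z$.

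To exclude $z_i\le y_i-n$, apply the same argument to $-P$ and $-w$. The polytope $-P$ is defined by the submodular function $S\mapsto\rho([n]\setminus S)-\rho([n])$, and monotonicity was not used. □

**Lemma 3.4.** *Let $\varphi:\{0,\dots,M\}\to\mathbb R$ satisfy*

$$k^{q-1}<\varphi(k+1)-\varphi(k)<(k+1)^{q-1}\qquad(0\le k<M), \tag{3}$$

*as $k^q/q$ does. If $x$ minimizes $c\cdot x+\varepsilon t^{1-q}\sum_i\varphi(x_i)$ over $P\cap\mathbb Z^n$, then $\|x-y(t)\|_\infty\le n\Delta$.*

*Proof.* Apply Lemma 3.3 with $y=y(t)$ and $w=\nabla G_t(y)=c+\varepsilon t^{1-q}J(y)$. Since $z_i$ lies between $x_i$ and $y_i$, (3) gives $\varphi(x_i)-\varphi(z_i)>y_i^{q-1}(x_i-z_i)$ whenever $x_i\ne z_i$. If $x\neq z$, the objective at $x$ therefore exceeds the objective at $z$ by more than $w\cdot(x-z)\ge0$. Hence $x=z$. □

Lemma 3.4 compares integer and continuous solutions for the same $t$. The difficulty is that the two robust optima correspond to different values of $t$. This is where the sign of $c$ matters.

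Call a point *minimal* in a set if no other point of the set is coordinatewise below it. Since $c\ge0$, a minimizer of $F$ or $G_t$ over any subset of $P$ is minimal in that subset. We show that minimal points are controlled by their directions.

**Lemma 3.5.** *Let $x,y$ be minimal in $P$ and let $\mu=\min(\|x\|,\|y\|)$. Then $\|x-y\|_\infty\le n\Delta\mu$ and, if $\mu>0$,*

$$\|x-y\|_\infty\le\Delta\mu\left\|\frac{x}{\|x\|}-\frac y{\|y\|}\right\|_1 .$$

*If one of the two points is only minimal in $P\cap\mathbb Z^n$, both bounds hold with an additional term $n\Delta$.*

*Proof.* By symmetry, assume $\|x\|=\mu$. Let $\pi=\sum_i\max(x_i-y_i,0)$. In a base polytope, $\|x-y\|_\infty\le\pi$ because the coordinates of $x-y$ sum to zero.

In a $\Delta$-polytope, use (2). The coefficients of the vectors $g_k$ that have a positive entry sum to at most $\pi$. If $y$ is minimal in $P$, every $g_k$ has a positive entry, since $y+\nu_kg_k\in P$. Then $\|x-y\|_\infty\le\Delta\pi$. If $y$ is minimal in $P\cap\mathbb Z^n$, every other $g_k$ has $\nu_k<1$, since otherwise $y+g_k\in P$. Then $\|x-y\|_\infty\le\Delta(\pi+n)$.

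Finally, $\pi\le\|x\|_1\le n\mu$, and $x-y\le\mu(x/\|x\|-y/\|y\|)$ coordinatewise when $\mu>0$. □

The following lemma is the main step. It shows that, for $p\ge2$, an approximate solution of $\|y(t)\|=t$ locates the optimum of the relaxation, with no loss depending on $M$.

**Lemma 3.6.** *Let $p\ge2$ and let $y$ be optimal for the relaxation. If $\big|\|y(t)\|-t\big|\le E$, then $\|y(t)-y\|_\infty\le2n^2\Delta^2E$.*

*Proof.* Write $y'=y(t)$, $s=\|y\|$, $s'=\|y'\|$, $\mu=\min(s,s')$ and $L=\|y-y'\|_\infty$. If $\mu\le2E$, Lemma 3.5 concludes. Otherwise $t\ge s'-E\ge s'/2$. Set

$$u=y/s,\qquad u'=y'/s',\qquad\varepsilon'=\varepsilon(s'/t)^{q-1}.$$

The first-order conditions for $y$ and $y'$ are

$$(c+\varepsilon J(u))\cdot(y'-y)\ge0,\qquad(c+\varepsilon'J(u'))\cdot(y-y')\ge0 .$$

We have $J(u)\cdot(y'-y)=s'-s-s'\beta(u,u')$, and symmetrically for $J(u')\cdot(y-y')$. Adding the two conditions gives

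$$\varepsilon s'\beta(u,u')+\varepsilon's\,\beta(u',u)\le(\varepsilon-\varepsilon')(s'-s). \tag{4}$$

By Lemmas 3.2 and 3.5, both values of $\beta$ are at least

$$\frac{q-1}{2n}\|u-u'\|_1^2\ge\frac{(q-1)L^2}{2n\Delta^2\mu^2}.$$

Since $|s'-s|\le nL$, (4) yields

$$L\le\frac{2n^2\Delta^2\mu}{q-1}\cdot\frac{|\varepsilon-\varepsilon'|}{\varepsilon+\varepsilon'} .$$

The last fraction equals $\tanh\big(\frac{q-1}2|\ln(s'/t)|\big)$, which is at most $\frac{q-1}2|\ln(s'/t)|$. It remains to note that $|\ln(s'/t)|\le E/\min(s',t)\le2E/\mu$. □

**Theorem 3.1.** *Let $P$ be a $\Delta$-polytope with $c\ge0$, or a base polytope with any $c$. Let $x$ be any optimal solution of $p$-WDRO, and $y$ any optimal solution of its relaxation. Then*

$$\|x-y\|_\infty\le\begin{cases}3n^4\Delta^3&\text{if }2\le p<\infty,\\[2pt] 5n^3\Delta^2M^{2/p-1}&\text{if }1<p\le2.\end{cases}$$

*Proof.* Set $E=n^2\Delta$.

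*Case $p\ge2$.* If $x=0$, then $y=0$ by minimality. Otherwise let $t=\|x\|$. Lemmas 3.1 and 3.4 give $\|x-y(t)\|_\infty\le n\Delta$, so $\big|\|y(t)\|-t\big|\le E$. By Lemma 3.6, $\|x-y\|_\infty\le n\Delta+2n^4\Delta^3$.

*Case $p\le2$.* Let $\mu=\min(\|x\|,\|y\|)$. If $\mu\le2E$, Lemma 3.5 gives the bound $3n^3\Delta^2$. Otherwise set $u=y/\|y\|$, $v=x/\|x\|$ and $w=c+\varepsilon J(u)$. The point $y$ minimizes $w\cdot y$ over $P$, and for $z\ne0$,

$$F(z)=w\cdot z+\varepsilon\|z\|\,\beta(u,z/\|z\|).$$

Take $z$ from Lemma 3.3. Then $\|z-y\|\le E$, so $\|z\|\ge\mu/2$ and $\big\|z/\|z\|-u\big\|\le2E/\|z\|$. We have $F(x)\le F(z)$ and $w\cdot z\le w\cdot x$. With Lemma 3.2, this gives

$$\frac\mu q\|u-v\|^q\le\|x\|\,\beta(u,v)\le\|z\|\,\beta(u,z/\|z\|)\le\frac{4qnE^2}{\mu}.$$

Now use Lemma 3.5, together with $\|u-v\|_1\le n^{1-1/q}\|u-v\|$ and $\mu\le n^{1/q}M$:

$$\|x-y\|_\infty\le n\Delta+(2q)^{2/q}\,n^{1+5/q-2/q^2}\,\Delta^{1+2/q}\,M^{1-2/q}.$$

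For $q\ge2$, we have $(2q)^{2/q}\le4$, and the exponents of $n$ and $\Delta$ are at most 3 and 2. Finally, $1-2/q=2/p-1$. □

## 4 Main algorithm

Let $P$ be a base polytope or a totally unimodular polytope, let $c\ge0$, and let $2\le p<\infty$. As in [11], we round the irrational coefficients. Let $\varphi(k)$ be $k^q/q$ rounded to $\theta$ decimals, where $\theta$ is the least positive integer such that

$$10^{-\theta}<\min\left(\frac{q-1}{4M},\frac{\eta}{4\varepsilon n}\right).$$

The function $k^q/q$ satisfies both inequalities of (3) with a margin of at least $(q-1)/(2M)$, because its second derivative is at least $(q-1)/M$ on $(0,M]$. Hence $\varphi$ satisfies (3), and in particular it is convex.

Let $\Phi(x)=\sum_i\varphi(x_i)$. We denote by $\mathcal A(\lambda,P')$ the algorithm of (F1) that minimizes $c\cdot x+\lambda\Phi(x)$ over $P'\cap\mathbb Z^n$. For an integer $j\ge1$, choose a rational $\lambda_j\in[\varepsilon(j+1)^{1-q},\varepsilon j^{1-q}]$ of polynomial size, and let $x^j=\mathcal A(\lambda_j,P)$.

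**Algorithm 1.**

1. If $0\in P$, return $0$.
2. Set $j\leftarrow1$ and $j'\leftarrow nM+1$. While $j'>j+1$:
   - let $h=\lfloor(j+j')/2\rfloor$ and estimate $\|x^h\|$ within 1;
   - if the estimate is at least $h$, set $j\leftarrow h$, and otherwise set $j'\leftarrow h$.
3. Set $R=10n^4$ and $P'=\{x\in P:\|x-x^j\|_\infty\le R\}$.
4. Compute a list that contains, for every $\lambda\in[0,\varepsilon]$, a minimizer of $c\cdot x+\lambda\Phi(x)$ over $P'\cap\mathbb Z^n$.
5. Evaluate $F$ within $\eta/4$ on the list, and return the point with the smallest estimate.

The optimal value $V(\lambda)$ in Step 4 is concave and piecewise linear. We compute the list by the method of Eisner and Severance [3]. It calls $\mathcal A$ at both ends of the interval, and then recursively at the intersections of the lines found. The number of calls is linear in the number of pieces of $V$, and every queried $\lambda$ has polynomial size.

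**Lemma 4.1.** *On $[0,\varepsilon]$, the function $V$ has $O(n^{10})$ pieces if $P$ is a base polytope, and at most $2R\|c\|_1+1$ pieces if $c$ is integer.*

*Proof.* Distinct pieces have distinct intercepts $c\cdot x$, and these differ from $c\cdot x^j$ by at most $R\|c\|_1$. This proves the second claim.

For a base polytope, consider the affine functions

$$\lambda\mapsto c_i+\lambda(\varphi(k+1)-\varphi(k)),\qquad x^j_i-R\le k<x^j_i+R,\quad 0\le k<M.$$

There are at most $2nR$ of them. The cost of an exchange within $P'$ is the difference of two such functions. By (F2), the set of minimizers is constant between consecutive crossing points. There are $O(n^2R^2)$ crossing points. □

**Lemma 4.2.** *Algorithm 1 returns a solution within $\eta$ of the optimal value.*

*Proof.* Step 1 is correct because $F\ge0$. Assume $0\notin P$, and let $x^*$ be optimal.

Step 2 maintains $\|x^j\|\ge j-1$ and $\|x^{j'}\|\le j'+1$, and ends with $j'=j+1$. Write $\lambda_j=\varepsilon t_j^{1-q}$, so that $j\le t_j\le j+1\le t_{j+1}$. By Lemmas 3.4 and 3.1,

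$$j-1-n^2\le\|y(t_j)\|\le\|y(t_{j+1})\|\le j+2+n^2 .$$

So Lemma 3.6 applies to $t_j$ with $E=3n^2$. Together with Lemma 3.4 and Theorem 3.1, it gives $\|x^j-x^*\|_\infty\le n+6n^4+3n^4\le R$. Thus $x^*\in P'$.

Let $t=\|x^*\|\ge1$, and let $x$ be the listed minimizer for $\lambda=\varepsilon t^{1-q}\le\varepsilon$. By (1),

$$F(x)\le G_t(x)+\frac{\varepsilon t}p\le G_t(x^*)+2\varepsilon n10^{-\theta}+\frac{\varepsilon t}p\le F(x^*)+\frac\eta2 .$$

Step 5 loses at most $\eta/2$ more. □

**Theorem 4.1.** *Let $p=1$, $p=\infty$, or $p\ge2$ be rational.*

1. *On base polytopes, $p$-WDRO is polynomial for arbitrary costs.*
2. *On totally unimodular polytopes with $c\in\mathbb N^n$, it can be solved within $\eta$ in time polynomial in the input size, $\log(1/\eta)$ and $\|c\|_\infty$.*

*For $p\in\{1,2,\infty\}$, an exact optimum is obtained.*

*Proof.* For $2\le p<\infty$, Step 2 makes $O(\log(nM))$ calls to $\mathcal A$, and Lemmas 4.1 and 4.2 conclude. For $p=2$, the rounding is exact, so the list contains an optimum. Two values of $F$ then involve only two square roots and can be compared exactly by squaring.

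For $p=\infty$, the function $F$ is linear. For $p=1$, the optimal value is the minimum over the integers $h\in[0,M]$ of

$$\varepsilon h+\min\{c\cdot x:x\in P,\ x_i\le h\text{ for all }i\}.$$

By (F1), the inner linear program has an integer optimum whenever it is feasible. Its value is convex in $h$. One binary search finds the least feasible $h$, and a second one finds the best $h$. □

**Remark 1.** If the samples are nonnegative integer vectors, multiplying $F$ by $N$ makes $c$ integer. For the values of $p$ in Theorem 4.1, the robust integer minimum cost flow problem is therefore polynomial when these samples are polynomially bounded, whatever the capacities and demands.

## 5 Lower bounds

Let $1<p<\infty$. Both constructions of this section make $F$ measure the distance to a ray. The coordinates are indexed by $0,\dots,m$. Take $\alpha=(0,\alpha_1,\dots,\alpha_m)$ with $1\le\alpha_i\le2$, and set

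$$v=\alpha/\|\alpha\|,\qquad B(x)=\|x\|-J(v)\cdot x .$$

We use a single sample $c$ and $\varepsilon=1$. If $c=\mathbf 1-J(v)\in[0,1]^{m+1}$, then $F=M+B$ on the simplex $\{x\ge0:\sum_i x_i=M\}$. If $c=-J(v)$, then $F=B$.

Apply (1) with $t=\tau\|\alpha\|$. For $x\ne0$, we obtain $B(x)=\min_{\tau>0}B(x,\tau)$, where

$$B(x,\tau)=(\tau\|\alpha\|)^{1-q}\Big(\frac{x_0^q}q+\sum_{i=1}^md(x_i,\tau\alpha_i)\Big). \tag{5}$$

The minimum is attained at $\tau=\|x\|/\|\alpha\|$. For $a,b>0$, Taylor's formula gives

$$d(a,b)=\tfrac{q-1}2\,\zeta^{q-2}(a-b)^2\quad\text{for some }\zeta\text{ between }a\text{ and }b. \tag{6}$$

We write $\langle a\rangle$ for the distance from $a$ to the nearest integer.

### 5.1 The proximity exponent is optimal

**Theorem 5.1.** *Let $1<p<2$. For every large enough $M$, there are nonnegative rational costs on the simplex $x_0+x_1+x_2=M$ for which every integer optimum is at distance $\Omega(M^{2/p-1})$ from every optimum of the relaxation.*

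*Proof.* Here $q>2$. Let $\Lambda$ be a constant to be chosen, and set

$$k=\lceil\Lambda M^{2/q}\rceil,\qquad\tau_0=\frac{M-k-1/2}2,\qquad\delta=\frac{k+1/2}{\tau_0},\qquad\alpha=(0,1,1+\delta).$$

As $M\to\infty$, we have $\tau_0\sim M/2$ and $1/\delta\sim M^{1-2/q}/(2\Lambda)$. By (5), the only zero of $B$ on the simplex is $y=\tau_0\alpha$. When $x_1,x_2,\tau\sim M/2$, (5) and (6) give

$$B(x,\tau)=\Theta\Big(\frac{x_0^q}{M^{q-1}}+\frac{(x_1-\tau)^2+(x_2-\tau-\tau\delta)^2}{M}\Big),$$

with constants that depend only on $q$.

First take $\tau=\lfloor k/\delta\rfloor$ and $x=(M-2\tau-k,\ \tau,\ \tau+k)$. Then $0\le x_0\le1/\delta+3$ and $|k-\tau\delta|\le\delta$. This feasible point has $B(x)\le(O(\Lambda^{-q})+o(1))/M$.

Now let $x$ be a feasible integer point with $\|x-y\|_\infty\le1/(12\delta)$, and let $\tau=\|x\|/\|\alpha\|$. Then $|\tau-\tau_0|\le1/(4\delta)$, so $\langle\tau\delta\rangle\ge1/4$. The two squares above sum to at least $(x_2-x_1-\tau\delta)^2/2\ge1/32$. Hence $B(x)=\Omega(1/M)$, with a constant independent of $\Lambda$. For $\Lambda$ large enough, such a point is not optimal.

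Finally, replace $c$ by a close enough nonnegative rational vector. The finitely many strict inequalities persist. Since $y$ is the unique optimum of the relaxation, the new optima of the relaxation are as close to $y$ as we wish. □

### 5.2 NP-hardness

Lagarias [13] proved that simultaneous Diophantine approximation is NP-hard in the maximum norm. We need a Euclidean version with shifts and with nearly equal frequencies, which we prove directly. That projections of $\mathbb Z^m$ along one vector can approximate arbitrary lattices is shown in [17].

We start from the following NP-complete problem [14]. Given triples in $[k]$, decide whether there are signs $\chi_1,\dots,\chi_k\in\{\pm1\}$ such that no triple is monochromatic. Let $\mathcal S$ consist of the triples and the $k$ singletons. Set

$$r=|\mathcal S|,\qquad m=3r+1,\qquad K=6m^2,\qquad H=K^k,\qquad\gamma_S=1+\sum_{j\in S}K^{-j}.$$

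We define $m$ pairs $(\gamma_i,\sigma_i)$. The first is $(1,0)$. For each $S\in\mathcal S$, we add $(\gamma_S,0)$ twice and $(\gamma_S,\frac12)$ once. The function

$$\Psi(\tau)=\sum_{i=1}^m\langle\tau\gamma_i+\sigma_i\rangle^2$$

has period $H$.

**Lemma 5.1.** *If valid signs exist, then $\min\Psi\le r/6+27r/K^2$. Otherwise $\min\Psi\ge r/6+10^{-3}$.*

*Proof.* Since $2\langle a\rangle^2+\langle a+\frac12\rangle^2=\frac16+3(\langle a\rangle-\frac16)^2$, we have

$$\Psi(\tau)=\frac r6+\langle\tau\rangle^2+3\sum_{S\in\mathcal S}\Big(\langle\tau\gamma_S\rangle-\frac16\Big)^2 .$$

Given valid signs, take the integer $\tau=\sum_j\chi_jK^j/6$. Modulo 1, $\tau K^{-j}$ is within $1/K$ of $\chi_j/6$. So $\tau\gamma_S$ is within $3/K$ of $\sum_{j\in S}\chi_j/6=\pm\frac16$. This proves the first claim.

Conversely, suppose $\Psi(\tau)<r/6+10^{-3}$. Then $\langle\tau\rangle<0.04$, and every $\tau\gamma_S$ is within $0.02$ of $\pm\frac16$ modulo 1. Let $\chi_j$ be the sign obtained for $S=\{j\}$. For a triple $S$, we have $\gamma_S=\sum_{j\in S}\gamma_{\{j\}}-2$. If $S$ were monochromatic, $\tau\gamma_S$ would be within $0.14$ of $\frac12$ modulo 1, a contradiction. □

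**Theorem 5.2.** *Fix a rational $p$. With one sample and $\varepsilon=1$, $p$-WDRO is NP-hard in each of the following cases:*

1. *$1<p<2$, the feasible set is $\{x\in\mathbb N^n:\sum_i x_i=M\}$, and $c\in[0,1]^n$;*
2. *$1<p<\infty$, the only constraints are integer lower and upper bounds, and $c\in[-1,0]^n$.*

*This holds both for comparing the optimal value with a given rational and for finding a solution within $\eta$, with $\eta$ written in binary.*

*Proof.* By adding elements that belong to no triple, we may assume that $m$ exceeds any given constant. Asymptotic notation refers to $m\to\infty$, with constants depending only on $q$. We write $a\approx b$ for $a=(1+O(m^{-2}))b$.

Fix an integer $\ell\ge2q$. In case 1, where $q>2$, we also require $\ell(q-2)\ge2q+1$. Set

$$T=H^\ell,\qquad\alpha_i=\gamma_i+\frac{\sigma_i}T\quad(1\le i\le m),\qquad C=\frac{q-1}{2\|\alpha\|^{q-1}T}.$$

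In case 1, we use the simplex with $M=mT$ and $c=\mathbf 1-J(v)$. In case 2, we use the box $\{0\}\times[T,\,T+T/m^2]^m$ and $c=-J(v)$. In both cases, the problem is to minimize $B$.

Note that $\alpha_i\approx1$ for $i\ge1$. Suppose that $\tau\approx T$ and $x_i\approx T$ for all $i\ge1$. Then (5) and (6) give

$$\frac{B(x,\tau)}C=\Theta\big(x_0^qT^{2-q}\big)+\big(1+O(m^{-2})\big)\sum_{i=1}^m(x_i-\tau\alpha_i)^2. \tag{7}$$

Moreover, $\tau\alpha_i=\tau\gamma_i+\sigma_i+O(m^{-2})$, so

$$\sum_{i=1}^m\langle\tau\alpha_i\rangle^2=\Psi(\tau)+O(1/m). \tag{8}$$

*Suppose that valid signs exist.* By periodicity, every closed interval of length $H$ contains a minimizer $\tau$ of $\Psi$. For $i\ge1$, let $x_i$ be an integer nearest to $\tau\alpha_i$. We choose the interval as follows.

- In case 1, take $\tau\in[\tau_1-H,\tau_1]$, where $\tau_1=(M-m)/\sum_i\alpha_i$, and let $x_0=M-\sum_{i\ge1}x_i$. Then $0\le x_0\le4mH\le 4H^2$, so $x_0^qT^{2-q}=O(1/H)$. This is the step that requires $q>2$.
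- In case 2, take $\tau\in[T,T+H]$ and $x_0=0$. The point $x$ lies in the box, because $1\le\gamma_i\le1+1/(2m^2)$ and $H/T=o(m^{-2})$.

In both cases $\tau\approx T$ and $x_i\approx T$ for $i\geq 1$. By (7), (8) and Lemma 5.1,

$$B(x)\le C\,(r/6+o(1)).$$

*Suppose that no valid signs exist.* We show that every feasible $x$ satisfies

$$B(x)\ge C\,(r/6+10^{-3}-o(1)).$$

We may assume $B(x)\le Cm$. Let $\tau=\|x\|/\|\alpha\|$, so that $B(x)=B(x,\tau)$. Since $|x_i-\tau\alpha_i|\ge\langle\tau\alpha_i\rangle$, the claim follows from (7), (8) and Lemma 5.1 once we know that $\tau\approx T$ and $x_i\approx T$ for $i\ge1$.

In case 2, this follows from the bounds on $x$. In case 1, we have $T/2\le\|x\|\le mT$, and Lemma 3.2 gives

$$\big\|x/\|x\|-v\big\|^q\le qB(x)/\|x\|=O(m/T^2).$$

As $T^{2/q}\ge H^4\ge m^8$, we obtain $\|x-\tau\alpha\|_\infty=O(T/m^6)$. Summing the coordinates gives $mT=\tau\sum_i\alpha_i+O(T/m^5)$. Hence $\tau\approx T$, and then $x_i\approx T$ for $i\geq 1$.

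*Encoding.* For large $m$, the two bounds on $\min B$ are separated by at least $C/2000$. Round each cost to a rational in the stated range, with error at most $10^{-5}C/(2mT)$. Feasible points have $\|x\|_1\le2mT$, so $F$ changes by at most $10^{-5}C$. A rational threshold between the two bounds then decides the instance, and so does a solution within $\eta\le10^{-5}C$. All these numbers have $O(k\log m)$ bits, and they can be computed in polynomial time because $q$ is a fixed rational. □

Theorems 4.1 and 5.2 give the announced classification.

**Corollary 5.1.** *Assume P ≠ NP, and fix $p\ge1$ rational or infinite. On base polytopes, $p$-WDRO is polynomial if and only if $p=1$ or $p\ge2$. The same holds for the single constraint $\sum_i x_i=M$.*

**Remark 2.** The reduction uses exponentially large bounds and an exponentially small gap. It excludes neither pseudo-polynomial algorithms nor approximation schemes. Case 2 shows that, when costs may be negative and the sum of the variables is not fixed, taking $2\le p<\infty$ no longer helps.

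## 6 Conclusion and perspectives

For binary variables, the transport norm has no effect on whether the WDRO problem is polynomial. For integer variables it does. When $2\le p<\infty$ and the costs are nonnegative, the robust optimum stays near the continuous one, and this gives a polynomial algorithm on base polytopes. When $1<p<2$, it can move away by an amount of order $M^{2/p-1}$, and even the simplest allocation problem is NP-hard.

Our algorithm is designed to prove polynomiality, and we have not tried to optimize the powers of $n$ and $\Delta$ in Theorem 3.1. Any improvement there reduces the size of the window in Algorithm 1. Another question is whether, for $p=2$, the problem on base polytopes can be solved in strongly polynomial time.
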